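# HOW DEEP IS INFINITELY DEEP? THE SATURATION DEPTH OF GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Infinite-depth graph neural networks (GNNs) are made well defined by a budget on the coefficients of their graph filters. On a graph with $n$ nodes, hops beyond the $n$-th are usually considered redundant, but the argument for this ignores the budget. We ask at what finite depth a budgeted network reproduces every filter of its infinite-depth version. The answer is an explicit spectral sum $T$, closely related to Kemeny's constant. Below $T$, the budget must grow by a factor exponential in the distance to $T$, measured in units of an explicit window. Above $T$, an exponentially small increase suffices. The bounds hold for every undirected graph with self-loops, with absolute constants and no separation assumption on the eigenvalues. For $\ell^1$ budgets, the worst unweighted graph needs $\Theta(n^3)$ hops. For Adaptive Power GNN with an even hop size, the fraction of infinite-depth filters available at depth $K$ has a GOE Tracy–Widom limit centered at $T$. We also obtain an infinite–finite range inequality for real exponential sums with the optimal leading constant.

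## 1 INTRODUCTION

Many GNNs apply a polynomial in the normalized adjacency matrix $\tilde{\mathbf A}$ to the node features (Defferrard et al., 2016; Chien et al., 2021). The degree of this polynomial is the depth of the network. The paper *Towards the Universal Learning Principle for Graph Neural Networks*, cited below as ULP, lets the depth be infinite. Its learning principle admits Lipschitz filters $\sum_k\theta_k\tilde{\mathbf A}^k$ with $\|\boldsymbol\theta\|_1\le M$. Its model, Adaptive Power GNN (APGNN), uses $\sum_k\beta_k\alpha^k\tilde{\mathbf A}^{kP}$ with $|\beta_k|\le1$, a decay rate $0<\alpha<1$ and a hop size $P$.

When discussing generalization, ULP treats hops beyond the number of nodes as redundant. Indeed, every filter agrees on an $n$-node graph with a polynomial of degree below $n$. However, this polynomial need not respect the budget that defines the model. This leads to our question:

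*On a given graph, how deep must a budgeted network be to express everything that its infinite-depth version expresses?*

We measure the price of finite depth by the factor by which the budget must be enlarged. The contributions are threefold. 1) We locate the depth $T$ at which this price falls to one, with non-asymptotic bounds on both sides, for all $\ell^p$ budgets at once. 2) We deduce a criterion for an abrupt transition, the worst-case depth $\Theta(n^3)$ for the learning principle, and a trace formula for the saturation depth of APGNN. 3) For nonnegative spectra, we determine the limiting profile of the volume of the APGNN filter class.

## 2 PRELIMINARIES

**Notations.** Graphs are undirected, with nonnegative weights and a positive self-loop at each node. Hence the spectrum of $\tilde{\mathbf A}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ lies in $(-1,1]$ and contains $1$. We write $\operatorname{spec}$ for the set of distinct eigenvalues. Sequences are indexed from $0$, and $0^0=1$. The $\ell^q$ norm of $(u_0,\dots,u_K)$ is $\|u\|_{q,K}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

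**The price of finite depth.** For a finite set $\Lambda\subset(-1,1)$, $p\in[1,\infty]$ and $K\in\mathbb N\cup\{\infty\}$, define

$$Z_p^K(\Lambda)=\Big\{\Big(\sum_{k=0}^K\theta_kx^k\Big)_{x\in\Lambda}:\|\boldsymbol\theta\|_p\le1\Big\},\qquad \Pi_p(\Lambda,K)=\inf\{R>0:Z_p^\infty\subset R\,Z_p^K\}.\tag{1}$$

For $p=1$ we also allow the set to contain $1$. The price $\Pi_p\in[1,\infty]$ is the least budget with which depth $K$ reproduces every infinite-depth filter of budget one. The two models of ULP correspond to the following cases.

- The learning principle has price $\Pi_1(\operatorname{spec}\tilde{\mathbf A},K)$. Requiring filters to be Lipschitz, with no prescribed constant, does not change this price, since polynomials are dense in the $\ell^1$ ball.
- APGNN has price $\Pi_\infty(\operatorname{spec}(\alpha\tilde{\mathbf A}^P),K)$.

If the features have a nonzero component in every eigenspace, reproducing the filter is equivalent to reproducing the node outputs.

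**Spectral parameters.** For $\Lambda=\{x_1,\dots,x_m\}\subset(-1,1)$ with $m\ge1$, put $\rho=\max_i|x_i|$ and

$$T_\pm=\sum_{i=1}^m\frac{1\pm x_i}{1\mp x_i},\qquad T=\max(T_+,T_-),\qquad \gamma^3=\sum_{i=1}^m\frac{|x_i|(1+|x_i|)}{(1-|x_i|)^3},\qquad\sigma=1+\gamma.\tag{2}$$

We call $T$ the *saturation depth* and $\sigma$ the *window*. Note that $T\ge m$ and $(1-\rho)\sigma\ge1-\rho+\rho^{1/3}\ge1$.

## 3 RELATED WORKS

### 3.1 DEPTH OF POLYNOMIAL GRAPH FILTERS

Reduction modulo the minimal polynomial is standard in graph signal processing (Sandryhaila and Moura, 2013). The same interpolation argument underlies the universality theorem of Wang and Zhang (2022) and the observation of Jiang et al. (2026) that $n-1$ hops always suffice. These statements place no bound on the coefficients. ULP and Bianchi (2026) bound the depth needed to approximate a filter uniformly on an interval. In contrast, we study exact reproduction on a given graph under a budget.

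### 3.2 INFINITE–FINITE RANGE INEQUALITIES

By duality, our question asks where the norm of an exponential sum lives. When all exponents coalesce, this is the weighted polynomial problem of Mhaskar and Saff (1985). For general exponents, the sum of their reciprocals is the classical scale of Müntz theory (Borwein and Erdélyi, 1995). Erdélyi (2016, Theorem 3.1) proved

$$\int_0^\infty|f|^2e^{-t}\,dt\le(1+8190e^{-m/10})\int_0^{9m}|f|^2e^{-t}\,dt\tag{3}$$

for sums $f$ of $m$ exponentials whose exponents have nonpositive real parts.

Our upper bound estimates $z^K$ modulo a Blaschke product in the Wiener algebra. This idea is taken from Nikolski (2006) and Szehr et al. (2015), the latter of whom apply it to Markov chains. Szehr and Zarouf (2020) study the coefficients of powers of a single Blaschke factor, where the speed $(1+x)/(1-x)$ and a cube-root window already appear. We are not aware of an earlier two-sided threshold with the exact center for arbitrary real spectra.

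### 3.3 REACHABLE SETS AND SCHUR FUNCTIONS

The set $Z_\infty^K$ is also the reachable set of a linear system with bounded input. Zhao (2020; 2022) computed its volume for positive spectra. Sums of Schur functions with a bounded first row are known to have GOE Tracy–Widom limits (Baik and Rains, 2001). Passing from a ratio of determinants to a Fredholm determinant is also the route of Bisi and Zygouras (2017) for last passage percolation. Section 5 connects these two lines of work.

## 4 SATURATION DEPTH OF GNNS

### 4.1 THE THRESHOLD FOR BUDGETED GRAPH FILTERS

Let $V(\Lambda)$ be the real span of the sequences $(x^k)_{k\ge0}$ for $x\in\Lambda$.

**Lemma 1.** *If $1/p+1/q=1$, then $\Pi_p(\Lambda,K)=\sup_{0\ne u\in V(\Lambda)}\|u\|_q/\|u\|_{q,K}$.*

*Proof.* At the vector $(c_x)_{x\in\Lambda}$, the support functions of $Z_p^K$ and $Z_p^\infty$ are $\|u\|_{q,K}$ and $\|u\|_q$, where $u_k=\sum_xc_xx^k$. Since $Z_p^K$ is compact and convex, the inclusion in (1) is equivalent to the corresponding inequality between support functions. $\square$

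The following theorem is our main result.

**Theorem 1.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $\Lambda\subset(-1,1)$ be finite and nonempty, let $K\in\mathbb N$, and suppose that $\Delta=|K-T|\ge C_0\sigma$. Put*

$$E=\min\big\{(\Delta/\sigma)^{3/2},\ (1-\rho)\Delta\big\}\ \ge\ \Delta/\sigma .$$

*Let $\Pi$ denote either $\Pi_p(\Lambda,K)$, for any $p\in[1,\infty]$, or $\Pi_1(\Lambda\cup\{1\},K)$. Then*

$$\Pi\ge e^{c_0E}\quad\text{if }K<T,\qquad\qquad \Pi\le1+e^{-c_0E}\quad\text{if }K>T.\tag{4}$$

The proof is given in Appendices A.1–A.3. It is based on the Blaschke product

$$B(z)=\prod_{i=1}^m\frac{z-x_i}{1-x_iz}=\sum_{k\ge0}b_kz^k,\tag{5}$$

a filter that vanishes on $\Lambda$. In signal processing terms, $B$ is an all-pass filter and $T$ is its largest group delay. Below $T$, a slowly varying pulse delayed by $B$ gives an element of $V(\Lambda)$ that is almost invisible on $[0,K]$. Above $T$, we cancel almost all of $z^K$ by a multiple of $B$.

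We say that a sequence of spectra has a *cutoff* if, for every $\varepsilon\in(0,1)$, the price tends to $\infty$ at depth $\lfloor(1-\varepsilon)T\rfloor$ and to $1$ at depth $\lceil(1+\varepsilon)T\rceil$.

**Proposition 1.** *Suppose that $T\to\infty$. If $(1-\rho)T\to\infty$, then every price in Theorem 1 has a cutoff, and $E\ge c\,\varepsilon^{3/2}(1-\rho)T$ at the two depths above. The condition is also necessary for $\Pi_\infty(\Lambda,\cdot)$, and for $\Pi_1(\Lambda\cup\{1\},\cdot)$ when $\rho\in\Lambda$.*

This criterion has the same form as the product condition for Markov chains (Levin and Peres, 2017). The propositions are proved in Appendix A.4.

### 4.2 CONNECTIONS WITH RANDOM WALKS AND EXPONENTIAL SUMS

**Kemeny's constant.** For the learning principle, take $\Lambda=\operatorname{spec}\tilde{\mathbf A}\setminus\{1\}$. If the graph is connected and has simple spectrum, then

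$$T_+=2\kappa-(n-1),\qquad\kappa=\sum_{x\in\Lambda}\frac1{1-x}.$$

Here $\kappa$ is Kemeny's constant, the expected time for the random walk to reach a target drawn from its stationary distribution. If moreover $\tilde{\mathbf A}\succeq0$, then $T=T_+$. Thus the saturation depth is governed by a hitting time, and it can be far larger than $n$.

**Proposition 2.** *The least $K$ such that $\Pi_1(\operatorname{spec}\tilde{\mathbf A},K)\le2$ for all unweighted $n$-node graphs with self-loops is $\Theta(n^3)$.*

**Exponential sums.** Since its constants are absolute, Theorem 1 passes to continuous time.

**Proposition 3.** *Let $0<\mu_1<\dots<\mu_m$, $T=2\sum_i\mu_i^{-1}$ and $\sigma=(2\sum_i\mu_i^{-3})^{1/3}$. Let $R>0$ satisfy $\Delta=|R-T|>C_0\sigma$, and put $E=\min\{(\Delta/\sigma)^{3/2},\mu_1\Delta\}$. For every $q\in[1,\infty]$, the supremum of $\|f\|_{L^q(0,\infty)}/\|f\|_{L^q(0,R)}$ over nonzero real sums $f=\sum_ic_ie^{-\mu_it}$ is at least $e^{c_0E}$ if $R<T$, and at most $1+e^{-c_0E}$ if $R>T$.*

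For real exponents, the setting of (3) has $\mu_i\ge1/2$. Hence $9m$ can be replaced by $4m+sm^{1/3}$, with a factor tending to one as $s\to\infty$, uniformly in $m$. Taking all $\mu_i$ close to $1/2$ shows that $4$ cannot be lowered. Unlike (3), Proposition 3 does not cover complex exponents.

### 4.3 INSTANTIATION: APGNN

Take $\Lambda=\operatorname{spec}(\alpha\tilde{\mathbf A}^P)$, and suppose that $\tilde{\mathbf A}^P$ has simple spectrum. Expanding (2) gives $T_\pm=n+2\sum_{k\ge1}(\pm\alpha)^k\operatorname{tr}\tilde{\mathbf A}^{kP}$. These traces are nonnegative, so

$$T=n+2\sum_{k\ge1}\alpha^k\operatorname{tr}\tilde{\mathbf A}^{kP},\qquad\sigma\le1+\frac{(2n)^{1/3}}{1-\alpha}.\tag{6}$$

The excess over $n$ is therefore twice the discounted expected number of returns of the $P$-step walk, summed over starting nodes. For fixed $\alpha$ and $\varepsilon$, Proposition 1 shows that depth $(1-\varepsilon)T$ requires coefficients $\beta_k$ of size $e^{\Omega(n)}$. At depth $(1+\varepsilon)T$, coefficients of size $1+e^{-\Omega(n)}$ suffice.

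## 5 VOLUME ANALYSIS

The price concerns the hardest filter. We now keep the constraint $|\beta_k|\le1$ unchanged and ask what fraction of the infinite-depth filters is available:

$$\mathcal V(K)=\operatorname{vol}Z_\infty^K(\Lambda)\,/\operatorname{vol}Z_\infty^\infty(\Lambda).$$

This ratio does not depend on the linear coordinates used for filters.

Let $\mathcal A_s$ be the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(s+x+y)$. The GOE Tracy–Widom distribution function is $F_{\rm GOE}(s)=\det(I-\mathcal A_s)$ (Ferrari and Spohn, 2005). Let $H_K=(b_{K+2+j+k})_{j,k\ge0}$, with $b_k$ as in (5).

**Theorem 2.** *Let $\Lambda\subset[0,1)$ and $K\ge m-1$. Then*

$$\mathcal V(K)=\det(I-H_K),\qquad\Pi_2(\Lambda,K)=(1-\|H_K\|^2)^{-1/2}.\tag{7}$$

*Along any sequence of such sets with $(1-\rho)\gamma\to\infty$, and for $K=\lfloor T+s\gamma\rfloor$ with $s\in\mathbb R$ fixed,*

$$\mathcal V(K)\to F_{\rm GOE}(s),\qquad\Pi_2(\Lambda,K)\to(1-\|\mathcal A_s\|^2)^{-1/2}\in(1,\infty).\tag{8}$$

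The proof is given in Appendix A.5. The second limit shows that the order of the window in Theorem 1 cannot be improved in general.

For APGNN, $\Lambda\subset[0,1)$ holds automatically when $P$ is even. If $\alpha$ is fixed, the remaining hypothesis follows from $\sum_ix_i\to\infty$. No randomness of the graph is needed.

## 6 EXAMPLES

Consider the path on $n\ge2$ nodes, with unit edges and with self-loop weights chosen to make every degree equal to $3$. Its eigenvalues are $(1+2\cos(\pi j/n))/3$ for $0\le j<n$.

**Learning principle.** The identity $\sum_{j=1}^{n-1}(1-\cos(\pi j/n))^{-1}=(n^2-1)/3$ gives $T=n^2-n$. Since $(1-\rho)T\to\pi^2/3$, saturation takes order $n^2$ hops and there is no cutoff.

**Decay rate $\alpha$.** For APGNN with $P=1$, a Riemann sum gives

$$\frac Tn\to\frac{2}{\sqrt{(1-\alpha)(1+\alpha/3)}}-1 .$$

With $\alpha=0.9$, there is a cutoff at about $4.55n$ hops, with a window of order $n^{1/3}$.

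**$P$-hop filter.** For fixed $\alpha$ and fixed even $P$, the positive eigenvalues alone give $\sum_ix_i=\Omega(n)$. Thus Theorem 2 applies with $\gamma=\Theta(n^{1/3})$.

## 7 CONCLUSION

Under a coefficient budget, a GNN on a fixed graph reaches the expressive power of its infinite-depth version at depth $T+O(\sigma)$. This is a statement about exact reproduction. For fixed $\alpha$, the truncation bound of ULP still gives error $\varepsilon$ with $O(\log(1/\varepsilon))$ hops. Two questions remain open here: the volume profile for spectra of both signs, and the limiting profiles of $\Pi_1$ and $\Pi_\infty$ inside the window.

# A APPENDIX

## A.1 ESTIMATES FOR THE BLASCHKE PRODUCT

Angles $\varphi$ range over $[-\pi,\pi]$. Put $\nu_k=\sum_ix_i^k$. At $z=e^{\mathrm i\varphi}$ we have $|B(z)|=1$ and

$$\frac{zB'(z)}{B(z)}=\omega(\varphi):=\sum_i\frac{1-x_i^2}{1-2x_i\cos\varphi+x_i^2}=m+2\sum_{k\ge1}\nu_k\cos k\varphi .$$

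The function $\omega$ is convex in $\cos\varphi$, with $\omega(0)=T_+$ and $\omega(\pi)=T_-$. Also $\gamma^3=\sum_i\sum_kk^2|x_i|^k$. Therefore

$$\omega(\varphi)\le T,\qquad|\omega(\varphi)-T_+|\le\gamma^3\varphi^2.\tag{9}$$

**Lemma 2.** *For real $a$ with $|a|\le(1-\rho)/2$, we have $\big|\log|B(e^{a+\mathrm i\varphi})|-a\omega(\varphi)\big|\le11|a|^3\gamma^3$.*

*Proof.* The numbers $y_i=|x_i|e^{|a|}$ satisfy $y_i\le2|x_i|$ and $y_i\le\sqrt{|x_i|}$. In particular $1-y_i\ge(1-|x_i|)/2$. Expanding the logarithms gives

$$\log|B(e^{a+\mathrm i\varphi})|=ma+2\sum_{k\ge1}\frac{\nu_k}k\sinh(ka)\cos k\varphi .$$

Since $|\sinh t-t|\le|t|^3e^{|t|}/6$, the error is at most

$$\frac{|a|^3}3\sum_i\frac{y_i(1+y_i)}{(1-y_i)^3}\le\frac{32}3|a|^3\gamma^3.\qquad\square$$

The next lemma uses the fact that the zeros are real. It allows contours that go far inside the disc, which keeps logarithmic factors out of the window.

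**Lemma 3.** *If $z=e^{-a+\mathrm i\varphi}$ with $a>0$ and $\sinh a=|\sin\varphi|$, then $|B(z)|\ge e^{-aT}$.*

*Proof.* The number $w=\frac{1-z}{1+z}=\frac{1-|z|^2-2\mathrm i\operatorname{Im}z}{|1+z|^2}$ has argument $\pm\pi/4$. With $t=\frac{1+x}{1-x}$ we have $\frac{z-x}{1-xz}=\frac{1-tw}{1+tw}$. Writing $v_0=\log|w|$, we obtain

$$-\log\Big|\frac{z-x}{1-xz}\Big|=f(v_0+\log t),\qquad f(v)=\operatorname{artanh}\frac1{\sqrt2\cosh v}.$$

Taking $x=0$ shows that $f(v_0)=a$. Direct differentiation gives

$$f''(v)=\frac{\cosh v\,(\cosh^2v-3/2)}{\sqrt2\,(\cosh^2v-1/2)^2}\le\frac1{\sqrt2\cosh v}\le f(v).$$

Hence, for every real $v$,

$$f(v_0+v)-f(v_0)\cosh v-f'(v_0)\sinh v=\int_0^v\sinh(v-y)\,(f''-f)(v_0+y)\,dy\le0 .$$

This says that $f(v_0+\log t)\le a_+t+a_-/t$ for all $t>0$, where $a_\pm$ do not depend on $t$ and $a_++a_-=a$. As $f>0$, letting $t\to\infty$ and $t\to0$ shows that $a_\pm\ge0$. Summing over $x\in\Lambda$ gives $-\log|B(z)|\le a_+T_++a_-T_-\le aT$. $\square$

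For $0<h\le(1-\rho)/2$, define the contour

$$\Gamma_h:\quad z=e^{-a(\varphi)+\mathrm i\varphi},\qquad a(\varphi)=\max\{h,\operatorname{arsinh}|\sin\varphi|\}.$$

It crosses the real axis at $\pm e^{-h}$, so it encloses $\Lambda$. Moreover $|dz/z|\le2\,d\varphi$. On this contour, and for every $y>0$,

$$\frac1{|B(z)|}\le e^{aT+11h^3\gamma^3},\qquad|1-z^2|\le4a,\qquad\int_{-\pi}^\pi e^{-ya}\,d\varphi\le\frac Cy\,e^{-yh/2}.\tag{10}$$

The first bound follows from Lemma 2 and (9) where $a=h$, and from Lemma 3 elsewhere. The second follows from $|1-z^2|\le1-e^{-2a}+2e^{-2a}|\sin\varphi|$ and $|\sin\varphi|\le\sinh a$. The third follows from $a\ge h/2+c|\sin\varphi|$.

Let $\|F\|_W$ be the sum of the absolute values of the Fourier coefficients of $F$ on the unit circle. This norm is submultiplicative. Define

$$\psi(z)=\frac1{1+\sigma(1-z)},\qquad\Psi(z)=\big(\psi(z)+\psi(-z)\big)^5=\Big(\frac{2(1+\sigma)}{1+2\sigma+\sigma^2(1-z^2)}\Big)^5 .$$

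Thus $1/\Psi$ is a polynomial, and $|1/\Psi(z)|\le(1+\sigma|1-z^2|)^5$.

**Lemma 4.** $\|B\Psi\|_W\le C$.

*Proof.* Let $F=B\psi^3=\sum_kF_kz^k$. On the unit circle, $|\psi|\le C/(1+\sigma|\varphi|)$. By (9),

$$|zF'-T_+F|=|(\omega-T_+)\psi^3+3\sigma z\psi^4|\le\frac{C\sigma}{1+\sigma|\varphi|}.$$

Parseval's identity gives $\sum_k(\sigma^2+(k-T_+)^2)F_k^2\le C\sigma$. Since $\sigma\ge1$, we also have $\sum_k(\sigma^2+(k-T_+)^2)^{-1}\le C/\sigma$. By Cauchy–Schwarz, as in the proof of Carlson's inequality, $\|B\psi^3\|_W\le C$.

Applying this to $-\Lambda$ gives $\|B(z)\psi(-z)^3\|_W\le C$. Every term in the binomial expansion of $\Psi$ contains $\psi(z)^3$ or $\psi(-z)^3$, and $\|\psi(\pm z)\|_W=1$. The claim follows. $\square$

## A.2 PROOF OF THEOREM 1 FOR $K>T$

In both halves of the proof we set $h=E/(100\Delta)$. Then

$$h\le\frac{1-\rho}{100},\qquad h^3\gamma^3\le10^{-4}h\Delta,\qquad h\Delta=\frac E{100}\ge\frac{C_0}{100}.\tag{11}$$

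By choosing $C_0$ large, we may assume that $h\Delta$ exceeds any given absolute constant.

Let $G=B\Psi$. The finite poles of the rational function $z^K/G$ lie in $\Lambda$. For $|z|>\rho$ we can therefore write

$$\frac{z^K}{G(z)}=Q(z)+\sum_{j\ge1}d_jz^{-j},\qquad d_j=\frac1{2\pi\mathrm i}\int_{\Gamma_h}\frac{z^{K+j}}{G(z)}\,\frac{dz}z,$$

with $Q$ a real polynomial. We use (10), the bound $\sum_{j\ge1}e^{-aj}\le1/a$, and the bound $(1+4\sigma a)^5\le Ce^{a\Delta/2}$, which holds because $\Delta\ge\sigma$. They give

$$\sum_{j\ge1}|d_j|\le Ce^{11h^3\gamma^3}\int_{-\pi}^\pi\frac{e^{-a\Delta}(1+4\sigma a)^5}a\,d\varphi\le\frac C{h\Delta}\,e^{11h^3\gamma^3-h\Delta/4}.$$

The function $r=z^K-GQ$ is analytic near the closed unit disc and satisfies $r(x_i)=x_i^K$. On the circle it equals $G\sum_jd_jz^{-j}$. By Lemma 4 and (11),

$$\delta:=\|r\|_W\le Ce^{-h\Delta/8}.$$

Let $S$ be the left shift, $(Su)_k=u_{k+1}$. Each sequence $(x_i^k)_k$ is an eigenvector of $S$ with eigenvalue $x_i$, so $S^Ku=r(S)u$ for $u\in V(\Lambda)$. Since $S$ is a contraction on $\ell^q$,

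$$\|S^Ku\|_q\le\delta\|u\|_q\qquad(u\in V(\Lambda)).\tag{12}$$

Hence $\|u\|_q\le\|u\|_{q,K}+\delta\|u\|_q$, and Lemma 1 gives $\Pi_p(\Lambda,K)\le(1-\delta)^{-1}$.

Now let $u\in V(\Lambda\cup\{1\})$, and write $u_k=u_\infty+v_k$ with $v\in V(\Lambda)$. Since $u_\infty=\lim_ku_k$, we have $\|v\|_\infty\le2\|u\|_\infty$. For $k>K$, (12) gives $|u_k-u_K|\le4\delta\|u\|_\infty$. Thus $\Pi_1(\Lambda\cup\{1\},K)\le(1-4\delta)^{-1}$. By (11), both bounds are at most $1+e^{-c_0E}$ for suitable $c_0$ and $C_0$. $\square$

## A.3 PROOF OF THEOREM 1 FOR $K<T$

Adding the point $1$ enlarges $V(\Lambda)$, so it suffices to treat $\Pi_p(\Lambda,K)$. Replacing $\Lambda$ by $-\Lambda$ multiplies $u_k$ by $(-1)^k$, so we may assume that $T=T_+$.

**The test sequence.** With $h$ as in (11), put

$$d=\lceil1/h\rceil,\qquad N=\Big\lfloor\frac\Delta{2d}\Big\rfloor,\qquad D(z)=\frac1d\sum_{j=0}^{d-1}z^j,\qquad F=BD^N=\sum_kF_kz^k .$$

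Then $N\ge h\Delta/4-1\ge4$, and $\ell:=N(d-1)+1\le\Delta/2$. Define $u_k=F_{k+\ell}$.

The product $F(z)\prod_i(1-x_iz)$ is a polynomial of degree $m+\ell-1$. The vanishing of its higher coefficients says that $\prod_i(S-x_i)u=0$. Hence $u\in V(\Lambda)$.

Write $y=|\varphi|/h$. For $z=e^{-a+\mathrm i\varphi}$ with $0\le a\le h$, we have $|1-z|\ge2e^{-a/2}|\sin(\varphi/2)|\ge|\varphi|/2$. Therefore

$$|D(z)|\le\min\Big\{1,\frac2{d|1-z|}\Big\}\le\min\{1,4/y\}.\tag{13}$$

**The left tail.** We apply Cauchy's formula on the contour $z=e^{-a+\mathrm i\varphi}$ with $a=h/(1+y^2)$. Here $|da/d\varphi|\le1$ and $a\varphi^2\le h^3$. Lemma 2 and (9) give $|B(z)|\le e^{-aT+12h^3\gamma^3}$, so

$$|F_k|\le Ce^{12h^3\gamma^3}\int_{-\pi}^\pi e^{-a(T-k)}|D(z)|^N\,d\varphi .$$

For $y\le8$ we have $a\ge h/65$. For $y\ge8$, (13) gives $|D|^N\le2^{4-N}(4/y)^4$. In both cases,

$$e^{-a\Delta/2}|D(z)|^N\le Ce^{-h\Delta/130}(1+y^2)^{-2}.$$

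Summing $e^{-a(T-k)}$ over $k\le T-\Delta/2$ gives at most $(2/a)e^{-a\Delta/2}$, and $2/a=2(1+y^2)/h$. Put $\epsilon=e^{-h\Delta/200}$. Integrating in $y$ and using (11), we obtain

$$\max_{k\le T-\Delta/2}|F_k|\le Ch\epsilon,\qquad\sum_{k\le T-\Delta/2}|F_k|\le C\epsilon.\tag{14}$$

**The right tail.** On $|z|=e^h$, Lemma 2 and (9) give $|B(z)|\le e^{hT+11h^3\gamma^3}$. Since $D(z)=z^{d-1}D(1/z)$, we have $|D(z)|^N\le e^{h\Delta/2}|D(1/z)|^N$. By (13), the integral of $|D(1/z)|^N$ over $\varphi$ is at most $Ch$. Cauchy's formula and a geometric sum now give

$$\sum_{k\ge T+\Delta}|F_k|\le Ce^{11h^3\gamma^3-h\Delta/2}\le C\epsilon.\tag{15}$$

**The ratio of norms.** We have $\sum_kF_k=F(1)=1$. By (14) and (15), the coefficients with $T-\Delta/2<k<T+\Delta$ sum to at least $1/2$. There are at most $2\Delta$ of them. All are entries of $u$, because $T-\Delta/2\ge K+\ell$. Hölder's inequality gives

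$$\|u\|_q\ge\tfrac12(2\Delta)^{1/q-1}.$$

The entries $u_0,\dots,u_K$ are all covered by (14), so $\|u\|_{q,K}\le C\epsilon h^{1-1/q}$. By Lemma 1 and (11),

$$\Pi_p(\Lambda,K)\ge\frac{c\,e^{h\Delta/200}}{h\Delta}\ge e^{c_0E}.\qquad\square$$

## A.4 PROOFS OF THE PROPOSITIONS

Put $\tau_i=(1+|x_i|)/(1-|x_i|)$, so that $\sum_i\tau_i\le T_++T_-\le2T$. From $\gamma^3\le\sum_i\tau_i^3$, $\gamma^3\le(1-\rho)^{-2}\sum_i\tau_i$ and $T\ge1$, we get

$$\sigma\le3T,\qquad\sigma^3\le12\,T/(1-\rho)^2.\tag{16}$$

*Proof of Proposition 1.* If $\Delta\ge\varepsilon T$, then (16) gives $(\Delta/\sigma)^{3/2}\ge c\,\varepsilon^{3/2}(1-\rho)T$. The same lower bound holds for $(1-\rho)\Delta$, so Theorem 1 yields the cutoff.

For necessity, apply Lemma 1 to $u_k=x^k$ with $x\in\Lambda$ and $|x|=\rho$, or to $u_k=1-\rho^k$ when $\rho\in\Lambda$. This gives, respectively,

$$\Pi_\infty(\Lambda,K)\ge\frac1{1-\rho^{K+1}},\qquad\Pi_1(\Lambda\cup\{1\},K)\ge\frac1{1-\rho^K}.$$

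If $(1-\rho)T$ is bounded along a subsequence, then along it $\rho\to1$ and both lower bounds stay away from $1$ at $K=\lceil(1+\varepsilon)T\rceil$. $\square$

*Proof of Proposition 2.* We may assume that $\Lambda=\operatorname{spec}\tilde{\mathbf A}\setminus\{1\}$ is nonempty. We use two standard identities for a connected graph (Levin and Peres, 2017). First, $\sum_{\lambda\ne1}(1-\lambda)^{-1}$, counted with multiplicity, is the mean hitting time of a stationary target. Second, the commute time between two nodes is the total degree times their effective resistance.

On a component with $n'$ nodes, all commute times are therefore at most $n'^3$. Summing over components gives $T_+\le2n^3$. The self-loops give $\mathbf D+\mathbf A\succeq2\mathbf I$, so $1+x_i\ge2/n$ and $T_-\le n^2$. By (16) and Theorem 1, depth $Cn^3$ suffices.

For the lower bound, join two cliques of size $\lfloor n/3\rfloor$ by a path through the remaining nodes. Take the function that equals $1$ and $-1$ on the two cliques and is linear along the path. By symmetry, its degree-weighted mean is zero. Its Dirichlet energy is $O(1/n)$ and its degree-weighted squared norm is $\Omega(n^2)$. Hence the second eigenvalue satisfies $0<1-\lambda\le C/n^3$. For large $n$, Lemma 1 with $u_k=1-\lambda^k$ gives

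$$\Pi_1\ge(1-\lambda^K)^{-1}\ge n^3/(CK).\qquad\square$$

*Proof of Proposition 3.* Apply Theorem 1 with $x_i=e^{-\eta\mu_i}$ and $K=\lfloor R/\eta\rfloor$, and let $\eta\downarrow0$. After multiplication by $\eta$, the discrete $T$, $\sigma$ and $\Delta$ converge to their continuous versions. Also $(1-\rho)/\eta\to\mu_1$, so $E$ converges.

For $u_k=f(k\eta)$, the quantities $\eta^{1/q}\|u\|_q$ and $\eta^{1/q}\|u\|_{q,K}$ converge to the two $L^q$ norms of $f$. The convergence is uniform over the unit sphere of coefficient vectors $(c_i)$, on which both limits are bounded away from zero. Thus the suprema in Lemma 1 converge, and (4) passes to the limit. $\square$

## A.5 PROOF OF THEOREM 2

**Exact formulas.** We use two classical results. The volume of a zonotope $\sum_k[-\mathbf z_k,\mathbf z_k]\subset\mathbb R^m$ is $2^m$ times the sum of $|\det|$ over all $m$-element subsets of its generators (Shephard, 1974). Schur polynomials in $m$ variables satisfy

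$$\sum_{\mu:\ \mu_1\le L}s_\mu(x_1,\dots,x_m)=\frac{\det(x_i^{j-1}-x_i^{L+2m-j})_{i,j=1}^m}{\det(x_i^{j-1}-x_i^{2m-j})_{i,j=1}^m},\tag{17}$$

where the denominator is $\pm\prod_i(1-x_i)\prod_{i<j}(x_i-x_j)(1-x_ix_j)$ (Macdonald, 1995, I.5, Example 16).

The generators of $Z_\infty^K$ are $(x_i^k)_i$ for $0\le k\le K$. A subset $k_1>\dots>k_m$ corresponds to the partition $\mu_j=k_j-m+j$. Up to sign, its determinant is the Vandermonde determinant times $s_\mu(x)$, and $s_\mu(x)\ge0$ because all $x_i\ge0$. Apply (17) with $L=K-m+1$, and divide by the limit as $K\to\infty$. This gives

$$\mathcal V(K)=\frac{\det(x_i^{j-1}-x_i^{K+1}x_i^{m-j})}{\det(x_i^{j-1})}=\det\big(I-\operatorname{diag}(x_i^{K+1})\,WJW^{-1}\big),$$

where $W=(x_i^{j-1})$ and $J$ reverses the order of the coordinates.

Let $\chi(z)=\prod_i(z-x_i)$ and $\chi^*(z)=\prod_i(1-x_iz)$. The columns of $W^{-1}$ contain the coefficients of the Lagrange polynomials, and $J$ reverses these coefficients. Therefore

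$$(WJW^{-1})_{il}=\frac{\chi^*(x_i)}{(1-x_ix_l)\,\chi'(x_l)}.$$

Conjugation by $\operatorname{diag}(\chi'(x_i))$ turns this matrix into

$$Y=\Big(\frac{c_i}{1-x_ix_l}\Big)_{i,l},\qquad c_i=\frac{\chi^*(x_i)}{\chi'(x_i)}.$$

In particular, $Y^2=I$ and $\mathcal V(K)=\det(I-\operatorname{diag}(x_i^{K+1})Y)$.

On the other hand, $1/B(z)=B(1/z)$. Hence, for $k\ge1$,

$$b_k=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{z^{k-1}}{B(z)}\,dz=\sum_ic_ix_i^{k-1}.\tag{18}$$

With $v_i=(x_i^k)_{k\ge0}$, it follows that $H_K=\sum_ic_ix_i^{K+1}v_iv_i^\top$ for all $K\ge-1$. This operator vanishes on $V(\Lambda)^\perp$. On $V(\Lambda)$, its matrix in the basis $(v_i)$ is $\operatorname{diag}(x_i^{K+1})Y$. This proves the first formula in (7).

The operator $H_{-1}$ is symmetric and squares to the identity on $V(\Lambda)$, so it maps that space isometrically onto itself. Since $H_K=S^{K+1}H_{-1}$, we get

$$\|H_K\|=\sup_{0\ne u\in V(\Lambda)}\|S^{K+1}u\|_2/\|u\|_2 .$$

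The second formula in (7) follows from Lemma 1 and $\|u\|_2^2=\|u\|_{2,K}^2+\|S^{K+1}u\|_2^2$.

**Asymptotics of the coefficients.** Assume that $(1-\rho)\gamma\to\infty$, and write $k=T+\xi\gamma$. Move the contour in (18) to $\Gamma_h$ with $h=1/\gamma$, which is eventually admissible. By (10),

$$\gamma|b_k|\le Ce^{-\xi/2}\qquad(\xi\ge1).\tag{19}$$

For bounded $\xi$ we use the formula

$$b_k=\frac1\pi\int_0^\pi\cos\Big(k\varphi-\int_0^\varphi\omega\Big)\,d\varphi .$$

Since all $x_i\ge0$, the function $\omega$ is nonincreasing on $[0,\pi]$. The bound $\sum_jj^4x^j\le24x/(1-x)^5$ gives

$$\omega(\varphi)=T-\gamma^3\varphi^2+O\big(\gamma^3\varphi^4/(1-\rho)^2\big).$$

Fix a large $R$. For $\varphi=y/\gamma$ with $0\le y\le R$, the phase is $\xi y+y^3/3+o(1)$, uniformly. On $[R/\gamma,\pi]$, its derivative $k-\omega$ is nondecreasing and eventually at least $\gamma R^2/2$. Integration by parts bounds the integral over that interval by $C/(\gamma R^2)$. Passing to the limit along the sequence and then letting $R\to\infty$ gives

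$$\gamma b_k=\operatorname{Ai}(\xi)+o(1),\quad\text{uniformly for bounded }\xi.\tag{20}$$

**Passage to the limit.** We have $T-m=2\sum_ix_i/(1-x_i)\ge(1-\rho)^2\gamma^3$, so $(T-m)/\gamma\to\infty$. Hence $K=\lfloor T+s\gamma\rfloor$ is eventually at least $m-1$, and (7) applies.

The step kernel

$$\mathcal H(x,y)=\gamma\,b_{K+2+\lfloor\gamma x\rfloor+\lfloor\gamma y\rfloor}$$

on $(0,\infty)^2$ has the same operator norm and the same Fredholm series as $H_K$. By (19) and (20), it converges pointwise to $\operatorname{Ai}(s+x+y)$ and is eventually bounded by $C_se^{-(x+y)/2}$, where $C_s$ depends only on $s$. Hadamard's inequality bounds the $j$-th term of the Fredholm series by $j^{j/2}C_s^j/j!$. Dominated convergence now gives $\det(I-H_K)\to\det(I-\mathcal A_s)=F_{\rm GOE}(s)$.

The same domination gives convergence in Hilbert–Schmidt norm, so $\|H_K\|\to\|\mathcal A_s\|\in(0,1]$. Finally, $\det(I-\mathcal A_s^2)$ is the GUE Tracy–Widom distribution function, which is positive at every $s$ (Tracy and Widom, 1994). Since $\mathcal A_s$ is compact and self-adjoint, this forces $\|\mathcal A_s\|<1$, and (8) follows. $\square$
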